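\documentclass[12pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{microtype}

\calclayout

\newtheorem*{theorem*}{Theorem}
\newtheorem*{claim*}{Claim}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title[Simulating a distribution for all monotone costs]{Simulating a distribution for all monotone costs at once: the sharp factor is three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $P,Q$ be distributions on a finite set with $D(Q||P)<\infty$.
A simulator sees i.i.d.\ samples $X_1,X_2,\ldots$ from $P$ and picks an index $I$ with $X_I\sim Q$.
Bounds of Yehudayoff imply that the Poisson race minimizes $\E\log I$ up to a constant factor.
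This note determines how far such a guarantee can be extended.
For every such $P,Q$, there is a single simulator $I$ with
$\Pr[I>k]\leq 3\Pr[J>k]$ for every simulator $J$ and every $k$.
It is therefore within a factor of $3$ of optimal for all non-negative non-decreasing costs,
including all moments of $\log I$.
A family of examples on four points shows that no constant smaller than $3$ is possible.
\end{abstract}
\maketitle

\section{Introduction}

Rejection sampling~\cite{vN} produces a sample of a target distribution $Q$
by selecting one of many samples of a proposal distribution $P$.
Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR} observed that
when the samples are public, the selected index is a message that describes the outcome,
and they asked how short this message can be.
A standard way to select the index is the Poisson race of
Maddison~\cite{Mad} and of Li and El Gamal~\cite{LE}.

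The setting is as follows.
The distributions $P,Q$ live on a finite set $\cX$, and $D(Q||P)<\infty$,
which just means that $Q(x)=0$ whenever $P(x)=0$.
The sequence $X_1,X_2,\ldots$ is i.i.d.\ from $P$.
A \emph{simulator} is an index $I\in\{1,2,\ldots\}$ such that $X_I\sim Q$.
It may depend on the entire sequence and on extra randomness.

Yehudayoff~\cite{Yeh} proved that the Poisson race has
$\E[\log I]\leq D(Q||P)+1.45\|Q-P\|_1$, and that all simulators have
$\E[\log I]\geq\frac12\max\{D(Q||P),\|Q-P\|_1\}$, with logarithms in base two.
Because no additive constant appears, these bounds say that
the race is within a factor of $4.9$ of the best simulator on \emph{every} pair $P,Q$.
He also suggested that the mechanism may control higher moments of $\log I$.

How far can this be pushed? The most one can hope for is a single simulator
that is within a constant factor of optimal for every non-decreasing cost.
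The race is not such a simulator.
If $P=(\frac12,\frac12)$ and $Q=(\frac14,\frac34)$, then taking the larger of $X_1,X_2$ is a simulator with $\log I\leq1$.
The index of the race is unbounded, so its $\E[(\log I)^p]$ tends to infinity with $p$.
Rejection samplers, whose index is a stopping time, do not work either.
If $P$ is uniform on $\{1,2,3\}$ and $Q$ is the law of $\max\{X_1,X_2\}$,
then a simulator with $I\leq2$ must return the maximum,
and a stopping time cannot do so after seeing $X_1=2$.

Non-decreasing costs are built from \emph{deadlines}, that is, costs of the form $\one[I>k]$.
For real $t>0$, define
\[\tau(t):=\max_{A\subseteq\cX}\big(P(A)^t-Q(A)\big).\]
It is known that for each integer $k\geq 1$ separately, the least possible value of $\Pr[I>k]$ is $\tau(k)$
(see below for references and Section~\ref{sec:one} for the proof).
The following theorem gives the exact price of serving all deadlines with one simulator.

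\begin{theorem*}
For all distributions $P,Q$ on a finite set with $D(Q||P)<\infty$, there is a simulator $I$ such that
\[\Pr[I>k]\leq3\tau(k)\qquad\text{for all }k=1,2,\ldots\]
Conversely, for every integer $k\geq2$ there are fully supported $P,Q$ on four points,
with $\tau(k)>0$ and $\tau(k+1)=0$, for which every simulator $I$ satisfies
\[\Pr[I>k]+2\Pr[I>k+1]\geq\Big(3-\frac{2+2\ln k}{k}\Big)\tau(k).\]
In particular, the first statement is false with any constant smaller than $3$.
\end{theorem*}

Summing over deadlines gives an explicit formula for the optimal value of any non-decreasing cost, up to a factor of $3$.

\begin{corollary*}
Let $P,Q$ and $I$ be as in the first part of the theorem.
For a non-decreasing $\varphi:\{1,2,\ldots\}\to[0,\infty)$, let
\[L_\varphi:=\varphi(1)+\sum_{k\geq1}\big(\varphi(k+1)-\varphi(k)\big)\tau(k).\]
Then, for every such $\varphi$ and every simulator $J$,
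\[\E[\varphi(I)]\leq3L_\varphi\leq3\E[\varphi(J)].\]
\end{corollary*}

For $\varphi=\log$, the quantity $L_\varphi$ is at least as large as both lower bounds of~\cite{Yeh}.
Its first summand is $\tau(1)=\frac12\|Q-P\|_1$.
In addition, Bernoulli's inequality gives $\tau(k)\geq\sum_x(Q(x)-kP(x))_+$,
which is the tail of the extremal law used in~\cite{Yeh} for the divergence bound.
The factor $3$ is sharp for the class of all non-decreasing costs;
we do not claim that it is sharp for $\log$ alone.

The problem with one deadline is studied under the name multi-draft speculative sampling.
Sun et al.~\cite{Sun} formulated it as an optimal transport problem.
The formula for $\tau(k)$ was proved for $k=2$ by Khisti et al.~\cite{Khi}
and in general by Hu et al.~\cite{Hu}; see also~\cite{Bul} for Gaussians.
In these works the coupling is tailored to $k$.
Costs other than $\log I$ have been considered as well.
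Liu and Verd\'u~\cite{LV} and Hill, Alajaji and Linder~\cite{HAL} bound moments of $I$ in terms of R\'enyi divergences.
Li~\cite{Li} bounds all non-decreasing costs of the race at once,
by comparing its index to a mixture of geometric variables rather than to the best simulator.
Shin, Pang and Jun~\cite{SPJ} obtain a different kind of universality, for approximate sampling with a fixed budget:
their sampler matches the error bound of rejection sampling for all acceptance thresholds.
As far as we know, no finite factor was previously available for all deadlines together.

The number $3$ has a simple source.
Order the symbols by $Q(x)/P(x)$, and call a symbol better when this ratio is larger.
In the examples, the best of the first $k$ samples is not quite good enough.
A mass of $\tau(k)$ must be carried from a very rare worst symbol to a very rare best symbol.
With many more samples, this can be done in one jump.
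With one more sample, long jumps are almost never available, and the mass must travel in three legs:
out of the worst symbol, across the middle, and into the best symbol.
Each leg costs about $\tau(k)$.
The simulator mirrors this picture.
It holds a candidate, and trades it for a later and better one in three situations:
the candidate is very bad, the newcomer is very good,
or the candidate is fairly bad and the newcomer is fairly good.
The work is in choosing the thresholds so that the three kinds of trades stay within budget at all times.

\section{Poisson processes}

It is convenient to replace the sequence of samples by a Poisson process in the plane,
as is common in best-choice problems (see for example~\cite{GC}, and~\cite{Kin} for background).
The \emph{cloud} is a Poisson process of unit intensity on $(0,\infty)^2$.
The first coordinate of a point is its \emph{time}, and the second is its \emph{height}.
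Lower points are better.
The lowest point up to time $t$ has height larger than $y$ with probability $e^{-ty}$.
Its time is uniform in $(0,t)$, independently of its height and of the cloud after time $t$.

From now on, discard the symbols with $P(x)=0$, and assume $|\cX|\geq2$ (otherwise $I=1$ works).
The following lemma reduces the upper bound to finding a point that is both early and low.

\begin{lemma*}
Suppose that a point $(T,Y)$ of the cloud can be selected so that
\begin{align}
\Pr[Y>y]&\leq f(y):=\sup_{t>0}\big(e^{-ty}-\tau(t)\big)&&\text{for all }y>0,\label{eq:height}\\
\Pr[T>s]&\leq3\tau(s)&&\text{for all }s>0.\label{eq:time}
\end{align}
Then there is a simulator $I$ with $\Pr[I>k]\leq3\tau(k)$ for all integers $k\geq1$.
\end{lemma*}

\begin{proof}
Let $I=\lceil T\rceil$, which has the required tails.
Let $H_i$ be the lowest height during the times $(i-1,i]$, and let $U_i=e^{-H_i}$.
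The $U_i$'s are i.i.d.\ uniform in $(0,1)$, and $H_I\leq Y$.
If $0<P(A)<1$ and $y=-\ln P(A)$, then almost surely no $H_i$ equals $y$, so
\[\Pr[U_I\leq P(A)]\leq\Pr[Y>y]\leq\sup_{t>0}\big(P(A)^t-\tau(t)\big)\leq Q(A).\]

The rest is a standard majorization argument.
For an ordering $\pi$ of $\cX$, let $X^\pi_i$ be the $U_i$-quantile of $P$ in this ordering,
and let $Q_\pi$ be the law of $X^\pi_I$.
The $X_i^\pi$'s are i.i.d.\ from $P$, and $Q_\pi(A)\leq Q(A)$ for every initial segment $A$ of $\pi$.
So, for every $g:\cX\to\R$, an ordering $\pi$ in which $g$ is non-decreasing satisfies
$\sum_x g(x)Q_\pi(x)\geq\sum_x g(x)Q(x)$.
No hyperplane can therefore strictly separate $Q$ from the $Q_\pi$'s, and $Q$ is a convex combination of them.
Draw $\pi$ according to this combination, independently of the cloud, and set $X_i=X_i^\pi$.
The $X_i$'s are i.i.d.\ from $P$ and $X_I\sim Q$.
The conditional law of $I$ given $X_1,X_2,\ldots$ is the simulator.
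\end{proof}

\section{The simulator}

\subsection{Parameters}

The function $\tau$ is the maximum of $0$ and finitely many functions $e^{-ty}-c$ with $y>0$ and $c\geq0$.
It is convex, it decreases to $\tau(\infty):=0$, and it consists of finitely many pieces.
Let
\[\delta(t):=-\tau'(t+).\]
This function is non-increasing and right-continuous, and on each piece it equals $ye^{-ty}$ for some $y\geq0$.

By convexity, $\tau(t)+t\delta(t)$ is non-increasing.
It tends to $0$ at infinity, and its limit at zero is at least $\tau(0+)=1-\min_xQ(x)\geq\frac12$.
So there is $0<t_0<\infty$ such that
\begin{equation}\label{eq:third}
\tau(t)+t\delta(t)\leq\tfrac13\quad\text{if and only if}\quad t\geq t_0.
\end{equation}

For $t\geq t_0$, let $a(t)$ be the least $x\geq0$ with $xe^{-tx}\geq\delta(t)$, and let $\alpha(t):=ta(t)$.
The argument $t$ is usually omitted. Because $\frac23e^{-2/3}>\frac13$,
\[t\delta=\alpha e^{-\alpha}\qquad\text{and}\qquad\alpha<\tfrac23.\]
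The function $a$ is non-increasing.
Indeed, if $s<t$ lie in a piece with parameter $y$, then $a(s)\leq y$, so
$a(s)e^{-ta(s)}=\delta(s)e^{-(t-s)a(s)}\geq\delta(t)$;
and between pieces $\delta$ can only jump down.
We also record that for every $y$,
\begin{equation}\label{eq:tangent}
ae^{-ty}+(y-a)t\delta=\delta\big(e^{-t(y-a)}+t(y-a)\big)\geq\delta.
\end{equation}

A point below $a(t)$ is considered very good.
The level $z$ above which a point is very bad is provided by the next lemma.
We use the convention $e^{-\infty}=0$, and the elementary bounds
\begin{equation}\label{eq:exp}
\frac{r}{1+r}\leq1-e^{-r}\leq\frac{r}{1+r/2}\qquad\text{for }r\geq0.
\end{equation}

\begin{lemma*}
There is $t_*\in[t_0,\infty]$ with $\tau(t_*)=0$, and a partition of $[t_0,t_*)$ into finitely many \emph{blocks},
with the following properties.
Each block $[m,n)$ has a \emph{level} $z\geq1/m$ for which the function $\psi(t):=\tau(t)-e^{-tz}$ satisfies
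\begin{equation}\label{eq:block}
\psi(t)\geq\psi(m)=\psi(n)\qquad\text{for all }t\geq m.
\end{equation}
The levels do not decrease from one block to the next.
\end{lemma*}

\begin{proof}
Start with $m=t_0$. If $\tau(m)=0$, stop and set $t_*=m$.
Otherwise, let $t>m$ and write $t=(1+r)m$. By convexity, \eqref{eq:third} and~\eqref{eq:exp},
\[0<\tau(m)-\tau(t)\leq\min\{\tau(m),rm\delta(m)\}\leq\frac13\cdot\frac{r}{1+r}\leq e^{-1}-e^{-t/m}.\]
The function $z\mapsto e^{-mz}-e^{-tz}=\int_m^tze^{-sz}\,ds$ strictly decreases to $0$ on $[1/m,\infty)$.
So there is a unique $z_t\geq1/m$ at which it equals $\tau(m)-\tau(t)$.
The same holds for $t=\infty$.

The candidates for $n$ are the endpoints of pieces of $\tau$ that are larger than $m$, including $\infty$.
Let $n$ be a candidate that minimizes $z_n$, and set $z=z_n$.
Then $\psi(t)\geq\psi(m)=\psi(n)$ for all candidates $t$.
On a piece, $\psi'(t)=ze^{-tz}-ye^{-ty}$.
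If $y>z$ this is positive for $t \geq m$, and if $y\leq z$ its sign can change only from positive to negative.
Hence, on each piece of $[m,\infty]$, the minimum of $\psi$ is attained at an endpoint. This proves~\eqref{eq:block}.

Now repeat with $n$ in place of $m$. The procedure ends because there are finitely many pieces.
If $[n,n')$ is the next block, then~\eqref{eq:block} gives $e^{-nz}-e^{-n'z}\geq\tau(n)-\tau(n')$,
so its level is at least $z$.
\end{proof}

For $t$ in a block $[m,n)$ of level $z$, define
\[\eps:=\frac{e^{-nz}}{n},\qquad q:=\frac1t+\frac a3,\qquad
\sigma:=t\delta-\frac{(\eps-ae^{-tz})_+}{1/t-a}.\]
When $n=\infty$, both $\eps$ and $n\eps$ are understood to be $0$.
A point below $q$ is fairly good, and $\sigma$ will be the probability of holding a fairly bad point.

For finite $n$, \eqref{eq:block} implies $\psi'(n-)\leq0$, so $\delta(t)\geq\delta(n-)\geq ze^{-nz}$. Thus, in every block,
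\begin{equation}\label{eq:eps}
\eps\leq nz\eps\leq\delta\qquad\text{and}\qquad t\eps\leq e^{-tz}.
\end{equation}
It follows that $\eps-ae^{-tz}\leq t\eps(1/t-a)$, and therefore
\begin{equation}\label{eq:sigma}
0\leq t(\delta-\eps)\leq\sigma\leq t\delta\leq e^{-tz}+\sigma.
\end{equation}
One more estimate is needed. It is the reason for the term $a/3$ in $q$.

\begin{claim*}
For every $t$ in a block $[m,n)$ of level $z$,
\begin{equation}\label{eq:q}
\delta\leq q\cdot mze^{-mz}.
\end{equation}
\end{claim*}

\begin{proof}
With $Z=mz\geq1$, the claim is that $t\delta\leq(1+\frac\alpha3)Ze^{-Z}$.
By right-continuity, assume $t=(1+r)m$ with $r>0$.
By convexity, \eqref{eq:block} and~\eqref{eq:exp},
\[t\delta\leq t\,\frac{\tau(m)-\tau(t)}{t-m}\leq\frac{1+r}{r}e^{-Z}(1-e^{-rZ})
\leq\frac{1+r}{1+rZ/2}Ze^{-Z}\leq\max\{Z,2\}e^{-Z}.\]
This settles the case $Z\geq2$, so assume $Z<2$.
If $\alpha\leq0.4$, then
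\[t\delta\leq0.4e^{-0.4}<0.27<2e^{-2}\leq Ze^{-Z}.\]
If $\alpha>0.4$, then $1+\frac\alpha3>1.13>\frac{2}{\ln6}$, and
\[t\delta\leq\min\big\{\tfrac13,2e^{-Z}\big\}\leq\tfrac{2}{\ln6}Ze^{-Z},\]
where the last step uses the first term for $Z\leq\ln6$ and the second for $Z\geq\ln6$.
\end{proof}

\subsection{The selection rule}

For $t\in[t_0,t_*)$ and a \emph{rank} $v\in[0,1]$, define the threshold
\[\theta_t(v):=\begin{cases}
\infty&\text{if }v<e^{-tz},\\
q&\text{if }e^{-tz}\leq v<e^{-tz}+\sigma,\\
a&\text{otherwise.}
\end{cases}\]
For each $y\geq0$, let $G_t(y)$ be the solution of
\begin{equation}\label{eq:ode}
-\frac{\partial}{\partial t}G_t(y)=\int_0^{G_t(y)}\min\{y,\theta_t(v)\}\,dv,\qquad G_{t_0}(y)=e^{-t_0y}.
\end{equation}
The integral is measurable in $t$, Lipschitz in its upper limit, and Lipschitz and non-decreasing in the parameter $y$.
So there is a unique absolutely continuous solution, it is continuous and non-increasing in $y$, and
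\[e^{-ty}\leq G_t(y)\leq e^{-t_0y}.\]
In particular, $G_t$ is the tail function of an atomless distribution $\nu_t$ on $(0,\infty)$.
Values at $t_*$ are defined as limits.
Because $a$ does not increase and $z$ does not decrease with time, substitution in~\eqref{eq:ode} shows that
\begin{equation}\label{eq:full}
G_t(y)=e^{-ty}\qquad\text{if }y\leq a(t)\text{ or }y\geq z.
\end{equation}

Here is the rule. At time $t_0$, hold the lowest point seen so far.
Suppose that at time $t\in(t_0,t_*)$ we hold a point of height $x$, and a point of height $h$ arrives.
We \emph{move} to the new point if
\[h<\min\{x,\theta_t(G_t(x))\}.\]
The selected point $(T,Y)$ is the last point held.
Section~\ref{sec:time} shows that almost surely there is a last one.

\begin{lemma*}
The height $Y_t$ of the point held at time $t\in[t_0,t_*)$ has law $\nu_t$.
\end{lemma*}

\begin{proof}
The process $(Y_t)$ is a Markov process that only jumps down, and it leaves a height $x$ at rate at most $x$.
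Its laws satisfy the Kolmogorov forward equation.
So do the laws $\nu_t$.
Indeed, the rate of jumping from $x>y$ into $(0,y]$ is $\min\{y,\theta_t(G_t(x))\}$,
and $G_t$ maps the restriction of $\nu_t$ to $(y,\infty)$ to Lebesgue measure on $[0,G_t(y)]$.
Thus~\eqref{eq:ode} is the forward equation for the set $(y,\infty)$.

By~\eqref{eq:full}, we have $G_t(x)<e^{-tz}$ exactly when $x>z$.
So a point above the current level is traded for any lower point.
The levels do not decrease, so for $y\geq z$, the event $Y_t>y$ occurs exactly when no point up to time $t$ has height at most $y$.
The two solutions of the forward equation therefore agree on $(z,\infty)$.
On $(0,z]$ the jump rates are bounded, and Gr\"onwall's inequality for the total variation distance shows that the solutions are equal.
\end{proof}

\subsection{Upper bound on height}

Fix $y>0$, and write $G(t)=G_t(y)$ and $f=f(y)$. By definition,
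\begin{equation}\label{eq:f}
e^{-ty}\leq f+\tau(t)\qquad\text{for all }t\in(0,\infty].
\end{equation}
In particular, $G(t_0)\leq f+\tau(t_0)$.
The next lemma carries this inequality across the blocks.
It yields $G(t_*)\leq f$, which is~\eqref{eq:height}.

\begin{lemma*}
If $[m,n)$ is a block and $G(m)\leq f+\tau(m)$, then $G(n)\leq f+\tau(n)$.
\end{lemma*}

\begin{proof}
If $y\geq z$, this follows from~\eqref{eq:full} and~\eqref{eq:f}.
So assume $y<z$. Statements about derivatives are for almost every $t$ in the block.

\smallskip\noindent\emph{Case 1: $f+\tau(n)\geq\frac13$.}
We may assume $G(n)>\frac13$, so that $G(t)\geq t\delta$ throughout the block.
Let $s$ be the infimum of the times in the block with $a\leq y$, and let $s=n$ if there are none.
Either $s=m$, or $G(s)=e^{-sy}$ by~\eqref{eq:full}. In both cases, $G(s)\leq f+\tau(s)$.

Let $t>s$. By~\eqref{eq:sigma}, ranks below $t\delta$ have threshold at least $1/t$, so
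\[-G'\geq aG+\big(\min\{y,1/t\}-a\big)t\delta\geq\delta.\]
The last step uses $G\geq t\delta$ if $y\geq1/t$, and $G\geq e^{-ty}$ together with~\eqref{eq:tangent} if $y<1/t$.
Integrating from $s$ to $n$ gives $G(n)\leq f+\tau(n)$.

\smallskip\noindent\emph{Case 2: $f+\tau(n)<\frac13$.}
We first show that throughout the block,
\begin{equation}\label{eq:four}
\eps\leq\frac yz\delta,\qquad\delta\leq\frac ye,\qquad a\leq y,\qquad ae^{-tz}\leq\frac yz\delta.
\end{equation}
By~\eqref{eq:f} we have $ny>1$, so the first inequality follows from~\eqref{eq:eps}.
By~\eqref{eq:f} and~\eqref{eq:third},
\[e^{-my}<\tfrac13+\tau(m)\leq\tfrac23-m\delta(m).\]
Since $e^{-my}\geq(2-my)/e$ and $\frac2e>\frac23$, we get $\delta(m)\leq y/e$, which gives the second inequality.
Taking logarithms in the same display, and using $m\delta(m)\geq\alpha(m)/2$,
\[my\geq\ln\tfrac32+\tfrac32m\delta(m)\geq\tfrac25+\tfrac34\alpha(m)\geq e^{\alpha(m)-1}\geq\alpha(m).\]
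Here $\frac25+\frac34\xi\geq e^{\xi-1}$ on $[0,1]$ by convexity.
This gives the third inequality.
It also gives $ye^{-ma(m)}\geq\frac1{em}\geq ze^{-mz}$, and so
\[ae^{-tz}=\delta e^{-t(z-a)}\leq\delta e^{-m(z-a(m))}\leq\frac yz\delta.\]

Now let $\lambda:=1-y/z$, and consider the probability of holding a height in $(y,z]$,
\[\Delta(t):=G(t)-e^{-tz}\geq e^{-ty}-e^{-tz}.\]
Let $\Delta_0:=f+\psi(m)=f+\psi(n)$.
The assumption is $\Delta(m)\leq\Delta_0$, and the goal is $\Delta(n)\leq\Delta_0$.
By~\eqref{eq:f} and~\eqref{eq:q}, at all times in the block,
\begin{equation}\label{eq:D0}
\Delta_0\geq e^{-my}-e^{-mz}\geq m(z-y)e^{-mz}\geq\lambda\delta/q.
\end{equation}
Equation~\eqref{eq:ode} reads
\[\Delta'=\lambda ze^{-tz}-W\qquad\text{where}\qquad
W:=a\Delta+\big(\min\{y,q\}-a\big)\min\{\Delta,\sigma\}.\]
We claim that $W\geq\lambda\delta$ whenever $\Delta\geq\Delta_0$.

Suppose first that $\Delta\leq\sigma$, so that $W=\min\{y,q\}\Delta$.
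\begin{itemize}
\item If $y\geq q$, use~\eqref{eq:D0}.
\item If $1/t\leq y<q$, then $ze^{-tz}\leq ye^{-ty}$, so $\Delta\geq\lambda e^{-ty}$.
Also, $1\leq ty\leq\frac{11}9$, so $tye^{-ty}\geq\frac13\geq t\delta$.
Hence $y\Delta\geq\lambda\delta$.
\item If $y<1/t$, then
\[e\Delta\geq2-ty-\frac1{tz}=\lambda+(1-ty)\Big(1-\frac1{tz}\Big)\geq\lambda.\]
Hence $y\Delta\geq\lambda y/e\geq\lambda\delta$ by~\eqref{eq:four}.
\end{itemize}
Suppose next that $\Delta>\sigma$.
\begin{itemize}
\item If $y\geq1/t$, then $W\geq\sigma/t\geq\delta-\eps\geq\lambda\delta$ by~\eqref{eq:sigma} and~\eqref{eq:four}.
\item If $y<1/t$, then by the definition of $\sigma$, \eqref{eq:tangent} and~\eqref{eq:four},
\begin{align*}
W&\geq ae^{-ty}-ae^{-tz}+(y-a)t\delta-(\eps-ae^{-tz})_+\\
&\geq\delta-\max\{\eps,ae^{-tz}\}\geq\lambda\delta.
\end{align*}
\end{itemize}

So $\Delta'\leq\lambda(ze^{-tz}-\delta)=\lambda\psi'$ whenever $\Delta\geq\Delta_0$.
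If $\Delta(n)>\Delta_0$, let $s$ be the last time in the block with $\Delta(s)\leq\Delta_0$.
Then~\eqref{eq:block} gives
\[\Delta(n)\leq\Delta_0+\lambda\big(\psi(n)-\psi(s)\big)\leq\Delta_0,\]
a contradiction.
\end{proof}

\subsection{Upper bound on time}\label{sec:time}

Fix $s$ in a block $[m,n)$ of level $z$.
We bound the probability of moving during $(s,n)$.
Call a move \emph{high} if it starts above $z$, and \emph{low} otherwise.

A high move requires $Y_s>z$, and it requires that a point below $Y_s$ arrives during $(s,n)$.
By~\eqref{eq:full} and~\eqref{eq:block}, the probability of at least one high move is at most
\begin{align*}
\int_z^\infty se^{-sx}\big(1-e^{-(n-s)x}\big)\,dx
&=e^{-sz}-e^{-nz}+(n-s)\eps\\
&\leq\tau(s)-\tau(n)+(n-s)\eps.
\end{align*}

Low moves that land below $a$ occur at time $t$ with expected rate
\[\int_0^a\big(G_t(h)-e^{-tz}\big)\,dh=\delta\,\frac{e^\alpha-1}{\alpha}-ae^{-tz}
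\leq\delta\Big(1+\frac{2\alpha}3\Big)-ae^{-tz}.\]
This uses~\eqref{eq:full}, and $\frac{e^\alpha-1}{\alpha}\leq1+\frac{\alpha/2}{1-\alpha/3}$ with $\alpha<\frac23$.
Low moves that land above $a$ occur with expected rate at most
\[\sigma(q-a)=\sigma\Big(\frac1t-a\Big)+\frac{\sigma a}3
\leq\delta(1-\alpha)-\eps+ae^{-tz}+\frac{\delta\alpha}3.\]
The two rates sum to at most $2\delta-\eps$.
So the expected number of low moves during $(s,n)$ is at most
\[2\big(\tau(s)-\tau(n)\big)-(n-s)\eps.\]

The $\eps$ terms cancel, and the probability of any move during $(s,n)$ is at most $3(\tau(s)-\tau(n))$.
Summing over blocks, for every $s\geq t_0$,
\[\Pr[\text{there is a move after time }s]\leq3\tau(s).\]
There are finitely many moves in bounded time, and $\tau(s)\to0$.
So almost surely a last point is held, and~\eqref{eq:time} holds for $s\geq t_0$.

Finally, let $s<t_0$. By~\eqref{eq:third}, on $(0,t_0)$ the right derivative of $(1-3\tau(t))/t$ is
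\[\frac{3(\tau(t)+t\delta(t))-1}{t^2}>0.\]
The time of the first point held is uniform in $(0,t_0)$, independently of whether we ever move. Therefore,
\[\Pr[T\leq s]=\frac s{t_0}\Pr[T\leq t_0]\geq\frac s{t_0}\big(1-3\tau(t_0)\big)\geq1-3\tau(s).\]
This proves~\eqref{eq:time}, and with it the first part of the theorem.

\section{Lower bounds}

\subsection{One deadline}\label{sec:one}

For completeness, here is the known argument (see~\cite{Khi,Hu}) that the optimal value of $\Pr[I>k]$ is $\tau(k)$.
If $X_1,\ldots,X_k$ all lie in $A$, then either $X_I\in A$ or $I>k$. So every simulator satisfies
\[P(A)^k\leq Q(A)+\Pr[I>k].\]
Together with $\E[\varphi(I)]=\varphi(1)+\sum_k(\varphi(k+1)-\varphi(k))\Pr[I>k]$, this also completes the proof of the corollary.

To attain the bound, form a network in which each $k$-tuple supplies its $P$-probability,
each symbol $x$ can absorb $Q(x)$, and a tuple may ship to any symbol that it contains.
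The minimum cut is $\min_A(Q(A)+1-P(A)^k)=1-\tau(k)$.
A maximum flow thus extends to a coupling of $(X_1,\ldots,X_k)$ with some $X\sim Q$,
in which $X$ is one of the $k$ samples with probability at least $1-\tau(k)$.
Take $I$ to be the first occurrence of $X$ in the infinite sequence.

\subsection{Two deadlines}

Fix $k\geq2$. Let $w=2^{-k-1}$ and
\[u_0=0,\qquad u_1=\frac12,\qquad u_2=1-\frac{\ln k}k,\qquad u_3=1-2^{-k},\qquad u_4=1.\]
These numbers are increasing. The function
\[F(u):=\max\{u^{k+1},u^k-w\}\]
is convex and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$.
Define $P,Q$ on $\{1,2,3,4\}$ by
\[P(i)=u_i-u_{i-1}\qquad\text{and}\qquad Q(i)=F(u_i)-F(u_{i-1}).\]

We first compute the two optimal tails.
The function $u^k(1-u)$ is unimodal. It equals $w$ at $u_1$, and it is at least $2w(1-k2^{-k})\geq w$ at $u_3$. So
\[F(u_i)=u_i^k-w\qquad\text{for }i=1,2,3.\]
For every set $A$, the mass $Q(A)$ is the integral of the non-decreasing function $F'$ over a set of measure $P(A)$.
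Hence $Q(A)\geq F(P(A))$. It follows that
\[\tau(k)=w\qquad\text{and}\qquad\tau(k+1)=0.\]

Now let $I$ be any simulator, and let $M=\max\{X_1,\ldots,X_k\}$. For $i=1,2,3$,
\[\Pr[M\leq i<X_I]\geq\Pr[M\leq i]-\Pr[X_I\leq i]=u_i^k-F(u_i)=w.\]
Summing over $i$,
\[\E[(X_I-M)_+]\geq3w.\]
By checking the cases $I\leq k$, $I=k+1$ and $I>k+1$,
\[(X_I-M)_+\leq\one[I>k]+2\cdot\one[I>k+1]+(X_{k+1}-M-1)_+.\]
The last term accounts for the long jumps. It does not depend on the simulator, and it is small:
\begin{align*}
\E[(X_{k+1}-M-1)_+]&=\Pr[M\leq1,X_{k+1}\geq3]+\Pr[M\leq2,X_{k+1}=4]\\
&=u_1^k(1-u_2)+u_2^k(1-u_3)\\
&\leq2w\cdot\frac{\ln k}k+\frac1k\cdot2w.
\end{align*}
Combining the last three displays,
\[\Pr[I>k]+2\Pr[I>k+1]\geq\Big(3-\frac{2+2\ln k}k\Big)\tau(k).\]

A simulator that is within a factor $C$ of optimal at both deadlines has $\Pr[I>k+1]=0$ and $\Pr[I>k]\leq C\tau(k)$.
So $C\geq3-(2+2\ln k)/k$, which tends to $3$ as $k\to\infty$.

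\end{document}
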